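# SMOOTHING OF $\mathscr F$-CONVEX FUNCTIONS AND THE EXPONENT 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a function supported at every point by a member of a family $\mathscr F$ is a limit of smooth functions with the same property. The family is assumed to be smooth, monotone in one of its $n+1$ parameters, nondegenerate, and twisted in both directions. No curvature condition is imposed. If the gradient of the function is Hölder continuous with an exponent greater than $1/3$, smoothing is possible in every relatively compact open subset of its domain. At the exponent $1/3$ it can be impossible, in every dimension $n\ge2$.

## Introduction

Let $\mathscr F$ be an $(n+1)$-parameter family of functions of $n$ variables. Following Ben-Tal and Ben-Israel (1976), we call $f$ *$\mathscr F$-convex* in an open set $S$ if each point of $S$ admits a member of $\mathscr F$ which equals $f$ there and nowhere in $S$ exceeds $f$. These authors gave a first order theory for differentiable $f$, and a second order theory for twice differentiable $f$. In classical convexity one passes between such theories by mollification, but mollification need not preserve $\mathscr F$-convexity.

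In this paper we ask whether a differentiable $\mathscr F$-convex function can nevertheless be approximated by smooth ones.

The closest earlier result is that of Loeper (2009, Theorem 3.1), for the families $-c(\cdot,y)-t$ of optimal transportation on smooth, uniformly $c$-convex domains. He proved that the $C^1$ $\mathscr F$-convex functions are dense among all $\mathscr F$-convex functions exactly when the curvature condition A3w holds. This condition is due to Ma, Trudinger and Wang (2005) and Trudinger and Wang (2009). The convexity theory of general families has also been developed under A3w; see Trudinger (2014) and Loeper and Trudinger (2021). When A3w fails, Loeper's obstruction is a corner of the graph. It does not apply to differentiable functions, and it does not tell which functions can be smoothed. We have not found these questions treated in the literature.

Section 2 defines the *admissible* families, to which all our results refer. Neither A3w nor any convexity of domains is required. Section 3 contains two estimates.

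The main results are Theorems 4.2 and 5.1. The first implies that an $\mathscr F$-convex function of class $C^{1,\alpha}$, $\alpha>1/3$, is a $C^1$ limit of smooth $\mathscr F$-convex functions in each relatively compact open subset of its domain. Mollification at scale $\delta$ violates the gradient inequality by an amount of order $\delta^{2\alpha}$ and produces second derivatives of order $\delta^{\alpha-1}$. We show that the violation can be repaired when the product of these two numbers is small.

Theorem 5.1 shows that the exponent is exact. For each $n\ge2$ it gives a family and a strictly $\mathscr F$-convex function of class $C^{1,1/3}$ which, on a ball, is at positive uniform distance from all $C^2$ $\mathscr F$-convex functions. As a consequence, an optimal map from Lebesgue measure on a ball to itself, for a smooth cost, can be a homeomorphism without being a uniform limit of Lipschitz optimal maps.

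Section 6 treats nondifferentiable functions, with the supports of the approximants confined to a compact set of parameters. Loeper's obstruction turns out to be the only local one. For the separable families of Ben-Tal and Ben-Israel, and for costs $\gamma(x-y)$ with $\gamma_{xx}$ positive definite, it is the only obstruction in relatively compact subsets of any size.

## 2. Definitions and requirements on $\mathscr F$

**2.1 DEFINITION.** Smooth means $C^\infty$. Let $X,Y\subset R^n$ be open, let $F$ be smooth on $Y\times R\times X$, and let
$$\mathscr F=\{F(y,t;\cdot):\ y\in Y,\ t\in R\}.$$
We call $\mathscr F$ *admissible* if the following hold.

(R1) $F_t<0$, and $F(y,\cdot\,;x)$ maps $R$ onto $R$. Its inverse is denoted by $F^I(x,\cdot\,;y)$.

(R2) For each $x$, the mapping $(y,t)\to(F,F_x)$ is one to one and has a nonsingular Jacobian matrix.

(R3) For each $(y,t)$, the mapping $x\to -F_y/F_t$ is one to one.

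Ben-Tal and Ben-Israel write $(x^*,\xi^*)$ for $(y,t)$. Conditions (R1) and (R2) correspond to their classes $\mathbf C$ and $\mathbf A_1$, except that the range in (R2) may depend on $x$. Condition (R3) is the dual twist condition of Trudinger (2014). *From now on $\mathscr F$ is admissible.*

**2.2 ELEMENTS.** A point $e=(y,t,x)$ of $E=Y\times R\times X$ is called an *element*. We attach to it
$$u=F(y,t;x),\qquad p=F_x(y,t;x),\qquad q=-\frac{F_y}{F_t}(y,t;x).$$
Up to a nonzero factor and transposition, $q_x$ is the Schur complement of $F_t$ in the Jacobian matrix of (R2). It is therefore nonsingular. Hence both the *primal coordinates* $(x,u,p)$ and the *dual coordinates* $(y,t,q)$ map $E$ diffeomorphically onto open subsets of $R^{2n+1}$. Both are bi-Lipschitz on compact subsets of $E$. Differentiating $u=F$ gives
$$du-\langle p,dx\rangle=F_t\,\bigl(dt-\langle q,dy\rangle\bigr).\tag{2.1}$$

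A differentiable function $g$ on an open set $U\subset X$ is *compatible* if, for each $x\in U$, the triple $(x,g(x),g_x(x))$ gives the primal coordinates of an element $e_g(x)$. The $y$-component of $e_g(x)$ is the *$\mathscr F$-gradient* of $g$ at $x$.

**2.3 DEFINITIONS.** For elements $e,e'$ and a compatible function $g$, put
$$\Delta(e,e')=u'-F(y,t;x'),\qquad \Delta_g(x,x')=\Delta(e_g(x),e_g(x')).$$
A support of a differentiable function is tangent to it. Thus, as in Ben-Tal and Ben-Israel (1976, Theorem 4.2), a differentiable $g$ is $\mathscr F$-convex in $U$ if and only if it is compatible and satisfies the *gradient inequality* $\Delta_g\ge0$ on $U\times U$.

We say that $g$ has *defect at most $\eta$* in $U$ if
$$\Delta_g(x,x')\ge-\eta|x-x'|^2,\qquad x,x'\in U.\tag{2.2}$$
If (2.2) holds with some $\eta<0$, then $g$ is *strongly $\mathscr F$-convex* in $U$. For smooth $g$ this implies that the generalized Hessian
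$$H(x)=g_{xx}(x)-F_{xx}(e_g(x))$$
is positive definite.

A function is *smoothable in $U$* if it is the uniform limit in $U$ of smooth functions, $\mathscr F$-convex in $U$, whose elements all lie in one compact subset of $E$.

We write $U\Subset V$ if $U$ is open and its closure is a compact subset of $V$. The letters $C,c$ denote positive constants which may change from line to line.

## 3. Estimates for the gradient inequality

**3.1 REMAINDERS.** Besides $\Delta$ we use
$$\Delta^*(e,e')=t-F^I(x',u';y).$$
By (R1) and the mean value theorem, for $e,e'$ in a compact set,
$$\Delta=\mu\Delta^*\quad\text{with}\quad C^{-1}\le\mu\le C.\tag{3.1}$$
For $x+h\in X$ and $y+k\in Y$ define
$$R(e;h)=F(y,t;x+h)-u-\langle p,h\rangle,\qquad R^*(e;k)=F^I(x,u;y+k)-t-\langle q,k\rangle .$$
Then
$$\Delta(e,e')=u'-u-\langle p,x'-x\rangle-R(e;x'-x),\tag{3.2}$$
$$\Delta^*(e,e')=t-t'-\langle q',y-y'\rangle-R^*(e';y-y').\tag{3.3}$$
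The function $R$ is smooth, and $R$ and $R_h$ vanish at $h=0$ for every $e$. On compact subsets of its domain, therefore,
$$|D_e^jR(e;h)|\le C|h|^2\quad(j=0,1,2),\qquad |R_h(e;h)|\le C|h|.\tag{3.4}$$
Since $F^I_y=q$, the same estimates hold for $R^*$.

We define two flows on $E$, in primal and in dual coordinates respectively:
$$\Psi_s(x,u,p)=\bigl(x+sp,\ u+\tfrac s2|p|^2,\ p\bigr),\qquad \Psi^*_s(y,t,q)=\bigl(y+sq,\ t+\tfrac s2|q|^2,\ q\bigr).$$
On a compact set both are defined for small $s$. They describe the quadratic infimal convolution of Moreau (1965), applied to a function and to its conjugate. Related uses of such operations for regularization are in Lasry and Lions (1986) and Bernard (2007).

**3.2 LEMMA.** *Let $K\subset E$ be compact. For all small $s\ge0$ and all $e,e'\in K$,*
$$\Delta(\Psi_se,\Psi_se')\ge\Delta(e,e')+\tfrac s4|p-p'|^2-Cs|x-x'|^2,\tag{3.5}$$
$$\Delta^*(\Psi^*_se,\Psi^*_se')\ge\Delta^*(e,e')+\tfrac s4|q-q'|^2-Cs|y-y'|^2.\tag{3.6}$$

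PROOF. Put $h=x'-x$ and $w=p'-p$. Substitution in (3.2) gives
$$\Delta(\Psi_se,\Psi_se')=\Delta(e,e')+\tfrac s2|w|^2-\bigl[R(\Psi_se;h+sw)-R(e;h)\bigr].$$
By (3.4), for $0\le\sigma\le s$ and $s$ small,
$$\Bigl|\frac{d}{d\sigma}R(\Psi_\sigma e;h+\sigma w)\Bigr|\le C\bigl(|h|^2+|h||w|+s|w|^2\bigr)\le C|h|^2+\tfrac14|w|^2 .$$
Integration proves (3.5). The same computation with (3.3), the roles of $e$ and $e'$ being exchanged, proves (3.6). □

The next lemma is a commutator estimate of the type used by Constantin, E and Titi (1994) for the Euler equations. Let $\rho_\delta$ be a standard even, nonnegative mollifier supported in $|z|\le\delta$, and write $g_\delta=g*\rho_\delta$.

**3.3 LEMMA.** *Let $U\Subset V$. Let $g\in C^1(V)$ be compatible, with elements in a compact set $K$ and defect at most $\eta$ in $V$. Suppose that*
$$\omega(\delta)=\delta+\sup\{|g_x(x)-g_x(x')|:\ x,x'\in V,\ |x-x'|\le\delta\}$$
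*tends to $0$ with $\delta$. Then, for small $\delta$, the following hold in $U$:*

(a) *$g_\delta$ is compatible, and its elements are within $C\omega(\delta)$ of $K$;*

(b) *$|(g_\delta)_{xx}|\le C\omega(\delta)/\delta$;*

(c) *$g_\delta$ has defect at most $\eta+C\omega(\delta)^2$.*

PROOF. We work in primal coordinates. Since $\rho_\delta$ is even,
$$\bar e:=(x,g_\delta(x),(g_\delta)_x(x))=\int e_g(x+z)\rho_\delta(z)\,dz .$$
Also $|e_g(x+z)-\bar e|\le C\omega(\delta)$ for $|z|\le\delta$. This gives (a). Part (b) follows from
$$(g_\delta)_{xx}(x)=-\int\bigl(g_x(x+z)-g_x(x)\bigr)\otimes D\rho_\delta(z)\,dz .$$
For (c), put $h=x'-x$. By (3.2),
$$\Delta_{g_\delta}(x,x')-\int\Delta_g(x+z,x'+z)\rho_\delta(z)\,dz=\int\bigl[R(e_g(x+z);h)-R(\bar e;h)\bigr]\rho_\delta(z)\,dz .$$
Expand $R(\cdot\,;h)$ about $\bar e$. The linear term integrates to zero, and by (3.4) the remainder is at most $C\omega(\delta)^2|h|^2$ in absolute value. □

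## 4. Smoothing above the exponent 1/3

For the affine family a defect $\eta$ is removed by adding $\eta|x|^2$. For a general family we use the flow $\Psi_s^*$ instead, at the price of a restriction on second derivatives.

**4.1 PROPOSITION.** *Let $U'\Subset U\Subset X$ and let $K\subset E$ be compact. There are constants $c,C>0$ with the following property. Let $g$ be smooth and compatible in $U$, with elements in $K$, with defect at most $\eta>0$, and with $|g_{xx}|\le M$, where $M\ge1$. If*
$$\eta M\le c,\tag{4.1}$$
*then there is a smooth function $\tilde g$, strongly $\mathscr F$-convex in $U'$, whose elements are within $C\eta$ of $K$, and such that*
$$|\tilde g-g|\le C\eta,\qquad|\tilde g_x-g_x|\le C\eta M\qquad\text{in }U'.\tag{4.2}$$

PROOF. All constants below depend only on $\mathscr F,K,U,U'$. We may assume $\eta\le1$. Let $3d=\operatorname{dist}(U',\partial U)$, and let $V$ be the open $d$-neighborhood of $U'$.

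Fix $x,x'\in V$ and write
$$e=e_g(x),\qquad e'=e_g(x'),\qquad r=|x-x'|,\qquad m^2=|y-y'|^2+|t-t'|^2 .$$
We first estimate $m$. The function
$$N(z)=g(z)-F(y,t;z)+\eta|z-x|^2$$
is nonnegative in $U$. For a suitable constant $L$ it satisfies $N\le L$, $|N_z|\le Ld$ and $|N_{zz}|\le LM$. The segment from $x'$ to $z=x'-N_z(x')/(LM)$ has length at most $d$, so it lies in $U$. Taylor's formula gives
$$0\le N(z)\le N(x')-\frac{|N_z(x')|^2}{2LM}.\tag{4.3}$$
The elements $(y',t',x')$ and $(y,t,x')$ lie in a fixed compact set. Their primal coordinates differ by
$$\bigl(0,\ N(x')-\eta r^2,\ N_z(x')-2\eta(x'-x)\bigr).$$
These coordinates are bi-Lipschitz, so (4.3) and $N^2\le LN$ yield
$$m^2\le C\bigl(MN(x')+\eta^2r^2\bigr).\tag{4.4}$$

Next we show that the flow removes the defect. By the bi-Lipschitz property of the dual coordinates, and by (3.1),
$$r^2\le C\bigl(m^2+|q-q'|^2\bigr),\qquad \Delta^*(e,e')\ge C^{-1}N(x')-C\eta r^2 .$$
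Inserting these inequalities and (4.4) in (3.6), we get, for small $s$ and some constant $C_1$,
$$\Delta^*(\Psi_s^*e,\Psi_s^*e')\ge\bigl(C_1^{-1}-C_1sM\bigr)N(x')+\bigl(C_1^{-1}s-C_1\eta\bigr)r^2 .$$
Choose $s=C_1(C_1+1)\eta$. If $c$ in (4.1) is small, the first coefficient is nonnegative. Using (3.1) again, we obtain
$$\Delta\bigl(\Psi_s^*e_g(x),\Psi_s^*e_g(x')\bigr)\ge C^{-1}\eta|x-x'|^2,\qquad x,x'\in V.\tag{4.5}$$

It remains to show that the displaced elements are those of a function. Let $\pi(x)$ be the $x$-component of $\Psi_s^*e_g(x)$. Then
$$\pi(x)=x+s\,b(s,e_g(x)),$$
where $b$ is smooth and independent of $g$. Since $|De_g|\le CM$, a further decrease of $c$ gives
$$|\pi(x)-x|\le Cs<\tfrac d2,\qquad|D\pi(x)-I|\le CsM\le\tfrac12\qquad(x\in U).\tag{4.6}$$
Two points of $V$ with the same image are less than $d$ apart. The segment joining them lies in $U$, and (4.6) forces them to coincide. For $z\in U'$, the mapping $x\to z-(\pi(x)-x)$ is a contraction of the closed ball of radius $d/2$ about $z$. Hence $\pi$ is a diffeomorphism of $V$ onto a set containing $U'$. By (4.6) it is Lipschitz on $V$.

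Define $\tilde g(\pi(x))$ to be the $u$-coordinate of $\Psi_s^*e_g(x)$. The pullback of $du-\langle p,dx\rangle$ by $e_g$ is zero, and $\Psi_s^*$ preserves the form $dt-\langle q,dy\rangle$. By (2.1), the pullback of $du-\langle p,dx\rangle$ by $\Psi_s^*\circ e_g$ is zero too. This means that
$$e_{\tilde g}(\pi(x))=\Psi_s^*e_g(x).$$
Strong $\mathscr F$-convexity now follows from (4.5). Finally, $\Psi_s^*$ moves elements by at most $Cs$. Between $x$ and $\pi(x)$, the function $g$ changes by at most $Cs$, and $g_x$ by at most $CsM$. This proves (4.2). □

**4.2 THEOREM.** *Let $\mathscr F$ be admissible. Let $f$ be differentiable and $\mathscr F$-convex in an open set $S\subset X$, and suppose that*
$$|f_x(x)-f_x(x')|=o\bigl(|x-x'|^{1/3}\bigr)\quad\text{as }|x-x'|\to0,\tag{4.7}$$
*uniformly on compact subsets of $S$. Then $f$ is smoothable in every $U\Subset S$. The approximants can be taken strongly $\mathscr F$-convex in $U$, with gradients converging uniformly to $f_x$.*

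*In particular this holds if $f\in C^{1,\alpha}_{\rm loc}(S)$ with $\alpha>1/3$.*

PROOF. Choose $U\Subset U_1\Subset V\Subset S$. The function $f$ has defect at most $0$, and $e_f(\overline V)$ is compact. By Lemma 3.3, for small $\delta$ the elements of $f_\delta$ over $U_1$ lie in a fixed compact set. Its defect and its second derivatives in $U_1$ are bounded respectively by
$$\eta=C\omega(\delta)^2,\qquad M=C\omega(\delta)/\delta\ge1 .$$
By (4.7),
$$\eta M=C^2\omega(\delta)^3/\delta\to0 .$$
Apply Proposition 4.1 to $f_\delta$ and the pair $U\Subset U_1$, and let $\delta\to0$. □

## 5. Failure of smoothing at the exponent 1/3

In this section we show that $o$ cannot be replaced by $O$ in (4.7). Let $B=\{x\in R^n:|x|<2\}$. A function is *strictly* $\mathscr F$-convex if at each point it has a support touching it at that point only.

**5.1 THEOREM.** *For every $n\ge2$ there are an admissible family*
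$$F(y,t;x)=\phi(x,y)-t,\qquad X=Y=R^n,$$
*a function $f$, and a number $\varepsilon>0$, such that:*

(a) *all the mappings $\phi_x(x,\cdot)$ and $\phi_y(\cdot,y)$ are diffeomorphisms of $R^n$ onto itself;*

(b) *$f$ is strictly $\mathscr F$-convex in $R^n$ and belongs to $C^{1,1/3}_{\rm loc}(R^n)$;*

(c) *no differentiable function $g$ which is $\mathscr F$-convex in $B$, with $|g-f|<\varepsilon$ in $B$, satisfies condition (4.7) in $B$.*

By (a), the family belongs to the class $\mathbf A_1\cap\mathbf C$ of Ben-Tal and Ben-Israel.

The construction is planar. Identify $R^2$ with the complex plane, and for $x,y\ne0$ write
$$x=e^{\xi+i\sigma},\quad y=e^{\zeta+i\tau},\qquad v=\xi+\zeta,\quad\psi=\tau-\sigma .\tag{5.1}$$
Then $\bar xy=e^{v+i\psi}$ and $\langle x,y\rangle=e^v\cos\psi$. We shall modify this function of $(v,\psi)$ near the origin, where we also use the coordinate $\theta=v+\psi$.

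**5.2 LEMMA.** *There are a smooth function $\Theta(v,\psi)$ on $R\times(R/2\pi Z)$ and a number $\delta>0$ such that:*

(a) *$\Theta=e^v\cos\psi$ outside a compact subset of the square $|v|,|\psi|<1$;*

(b) *$\det D^2\Theta<0$ everywhere;*

(c) *in an open neighborhood $\mathcal O$ of the origin,*
$$\Theta=1+v+v\theta-\frac{\theta^4}{4\delta^2};\tag{5.2}$$

(d) *for each $v$, $\Theta(v,\cdot)$ has a unique maximizer $\hat\psi(v)$, which lies in $(-1,1)$. For $v\ne0$, $\hat\psi$ is smooth and $\Theta_{\psi\psi}(v,\hat\psi(v))<0$. Near $v=0$, $\hat\psi(v)=(\delta^2v)^{1/3}-v$.*

PROOF. The function $e^v\cos\psi$ has Hessian determinant $-e^{2v}$. Its quadratic Taylor polynomial at the origin is
$$\Pi=1+v+\tfrac12(v^2-\psi^2).$$
Using a cutoff at scale $a$, replace it by a function $\Theta^1$ which equals $\Pi$ on the square $|v|,|\psi|\le2a$. The change is $O(a)$ in the $C^2$ norm. Fix $a$ so small that $\Theta^1$ satisfies (a) and (b), and that $\Theta^1_{\psi\psi}<0$ for $|\psi|\le1$.

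Next choose a smooth even function $W$, supported in $[-1,1]$, with
$$W(r)=\tfrac12r^2-\tfrac14r^4\ \text{ near }0,\qquad W''(r)<1\ \text{ for }r\ne0 .$$
To obtain one, set $W(0)=0$ and $W'=\kappa(r)(r-r^3)-\lambda b(r)$ for $r\ge0$. Here $\kappa$ is a nonincreasing cutoff, equal to $1$ near $0$ and to $0$ beyond some $r_0<\frac12$. The function $b$ is a fixed bump in $(\frac12,1)$ with integral $1$, and
$$\lambda=\int_0^\infty\kappa(r)(r-r^3)\,dr\le\tfrac12r_0^2 .$$
Then $W''\le\kappa(r)(1-3r^2)<1$ on $(0,\frac12]$. Beyond $\frac12$ we have $W''\le\lambda\max|b'|<1$ if $r_0$ is small.

Let $0\le\chi\le1$ be a cutoff supported in $[-a,a]$ and equal to $1$ near $0$. For $\delta<a$ put
$$\Theta=\Theta^1+\delta^2\chi(v)W(\theta/\delta).$$
The added term is supported in the square where $\Theta^1=\Pi$, so (a) and (c) hold. In that square, with $\beta=\chi(v)W''(\theta/\delta)$,
$$D^2\Theta=\begin{bmatrix}1+\beta&\beta\\ \beta&-1+\beta\end{bmatrix}+O(\delta).$$
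The displayed matrix is bounded independently of $\delta$ and has determinant $-1$. Hence (b) holds for small $\delta$.

In the same square $\Theta_{\psi\psi}=-1+\beta\le0$, with equality possible only if $\theta=0$. Therefore $\Theta_\psi(v,\cdot)$ is strictly decreasing on $[-1,1]$ for every $v$. It equals $-e^v\sin\psi$ for $1\le|\psi|\le\pi$. So its only zero in $(-1,1)$ is the unique maximizer $\hat\psi(v)$.

If $\Theta_{\psi\psi}$ vanishes at $(v,\hat\psi(v))$, then this point lies in the square and $\theta=0$, so that $0=\Theta_\psi=-\psi=v$. For $v\neq0$ the implicit function theorem therefore applies. In $\mathcal O$ we have $\Theta_\psi=v-\theta^3/\delta^2$, which gives the formula for $\hat\psi$ near $0$. □

**5.3 PROOF OF THEOREM 5.1.** Let first $n=2$.

(a) Put $\phi(x,y)=\Theta(v,\psi)$ if $xy\ne0$, and $\phi=0$ otherwise. Then $\phi-\langle x,y\rangle$ is a smooth function of $\bar xy$ with compact support away from $0$. In particular $\phi$ is smooth, and $\phi-\langle x,y\rangle$ is bounded. For $xy\neq 0$ and tangent vectors $\dot x,\dot y$, (5.1) gives
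$$\langle\phi_{xy}\dot y,\dot x\rangle=D^2\Theta\bigl((\dot\xi,-\dot\sigma),(\dot\zeta,\dot\tau)\bigr).\tag{5.3}$$
Where $xy=0$ we have $\phi_{xy}=I$. So $\phi_{xy}$ is everywhere nonsingular, by Lemma 5.2(b).

Each of $\phi_x(x,\cdot)$ and $\phi_y(\cdot,y)$ is thus a local diffeomorphism of $R^2$, and it equals the identity outside a compact set. It is a covering map, hence a diffeomorphism. This proves (a), and also that the family is admissible.

(b) Let $\Gamma(v)=\Theta(v,\hat\psi(v))$. Then $\Gamma'(v)=\Theta_v(v,\hat\psi(v))$ is continuous, and
$$\Gamma''=\frac{\det D^2\Theta}{\Theta_{\psi\psi}}>0\qquad(v\ne0).$$
So $\Gamma$ is strictly convex. It equals $e^v$ for $|v|\ge1$, and is therefore positive. Define
$$f(x)=\tfrac12\Gamma(2\log|x|),\qquad T(x)=x\,e^{i\hat\psi(2\log|x|)},$$
with $f(0)=0$ and $T(0)=0$. Near $0$ we have $f=\frac12|x|^2$ and $T(x)=x$. For $xy\ne0$,
$$\tfrac12\Gamma(2\xi)+\tfrac12\Gamma(2\zeta)\ge\Gamma(\xi+\zeta)\ge\Theta(v,\psi).$$
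The case $xy=0$ being trivial, we obtain for all $x,y$
$$f(x)+f(y)\ge\phi(x,y),\quad\text{with equality if and only if }y=T(x).\tag{5.4}$$
The mapping $T$ rotates each circle about the origin, so it is one to one. Hence $f$ is strictly $\mathscr F$-convex, with $\mathscr F$-gradient $T$. By Lemma 5.2(d), both $T$ and $f_x=\phi_x(x,T(x))$ are locally Hölder continuous with exponent $1/3$.

(c) Suppose that no $\varepsilon$ has the stated property. By Theorem 4.2 there are then smooth functions $g_k$, strongly $\mathscr F$-convex in $B'=\{|x|<3/2\}$, which converge to $f$ uniformly in $B'$. Let $T_k$ be their $\mathscr F$-gradients.

We claim that $T_k\to T$ uniformly on compact subsets of $B'$. Let $x_k\to x\in B'$ and $y_k=T_k(x_k)$. For every $z\in B'$,
$$g_k(z)-g_k(x_k)\ge\phi(z,y_k)-\phi(x_k,y_k)\ge\langle z-x_k,y_k\rangle-C .$$
So the $y_k$ are bounded. Each limit point is the parameter of a support of $f$ at $x$ in $B'$, and hence equals $T(x)$. This proves the claim.

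Choose a closed annulus $A=\{|\xi|\le\xi_0\}\subset B'$ so thin that $(v,\psi)\in\mathcal O$ along the graph of $T$ over $A$. On this graph $\theta=(2\delta^2\xi)^{1/3}$, which has opposite signs on the two boundary circles.

Fix a large $k$ and substitute $y=T_k(x)$, so that $\zeta$ and $\theta$ become smooth functions on $A$. We still have $(v,\psi)\in\mathcal O$, and $\theta$ still has opposite signs on the boundary circles. Therefore
$$\Sigma=\{x\in A:\theta=0\}$$
is a nonempty compact subset of the interior of $A$.

Let $x_0$ maximize $\xi-\zeta$ on $\Sigma$. The differentials of $\theta$ and $\xi-\zeta$ are linearly dependent at $x_0$, since otherwise these functions would be local coordinates. So some vector $\dot x\ne0$ annihilates both. With $\dot y=DT_k(x_0)\dot x$, this says
$$\dot\xi=\dot\zeta,\qquad(\dot\xi-\dot\sigma)+(\dot\zeta+\dot\tau)=0.\tag{5.5}$$
Differentiating $(g_k)_x=\phi_x(x,T_k(x))$ shows that the generalized Hessian of $g_k$ is $H=\phi_{xy}DT_k$. By (5.2), where $\theta=0$ the Hessian of $\Theta$ is that of $v\theta$. Thus (5.3) and (5.5) give
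$$\langle H(x_0)\dot x,\dot x\rangle=\dot\xi(\dot\zeta+\dot\tau)+\dot\zeta(\dot\xi-\dot\sigma)=0 .$$
This contradicts the strong $\mathscr F$-convexity of $g_k$.

For $n>2$, write $x=(x',x'')\in R^2\times R^{n-2}$ and use
$$\phi(x',y')+\langle x'',y''\rangle,\qquad f(x')+\tfrac12|x''|^2,\qquad (T(x'),x'')$$
in place of $\phi,f,T$. Parts (a), (b) and (5.4) carry over. The restriction of an $\mathscr F$-convex function to the plane $x''=0$ is convex with respect to the planar family, so (c) carries over too. □

The proof of (c) uses the fact that the graph of an $\mathscr F$-gradient is spacelike for the form (5.3), a point of view due to Kim and McCann (2010).

Recall that a mapping $T'$ is *$\phi$-cyclically monotone* if
$$\sum_i\phi(x_i,T'(x_i))\ge\sum_i\phi(x_{i+1},T'(x_i))$$
for every finite cycle of points. Bounded continuous optimal maps for the cost $-\phi$ have this property on the support of the source measure.

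**5.4 COROLLARY.** *Let $\phi$ and $T$ be as in 5.3.*

(a) *For the cost $-\phi$, $T$ is the almost everywhere unique optimal map from Lebesgue measure on $B$ to itself. Both $T$ and $T^{-1}$ are Hölder continuous on $B$ with exponent $1/3$.*

(b) *There is an $\varepsilon'>0$ such that no $\phi$-cyclically monotone mapping $T':B\to R^n$ with $|T'-T|<\varepsilon'$ is locally Hölder continuous with an exponent greater than $1/3$.*

PROOF. (a) The mapping $T$ rotates circles, so it preserves Lebesgue measure on $B$. Its inverse is obtained by changing the sign of $\hat\psi$. Optimality and uniqueness follow by integrating (5.4) against any transport plan.

(b) Let $T'$ be continuous and $\phi$-cyclically monotone. By the generalized Rockafellar theorem (see Rüschendorf (1996)), there is a function $g:B\to R$ with
$$g(z)-g(x)\ge\phi(z,T'(x))-\phi(x,T'(x)),\qquad x,z\in B.$$
Thus $g$ is $\mathscr F$-convex in $B$. This inequality, together with the one obtained by exchanging $x$ and $z$, shows that $g$ is differentiable with $g_x=\phi_x(x,T'(x))$. Normalize $g(0)=0$. If $|T'-T|<\varepsilon'\le1$, then $|g-f|\le C\varepsilon'$ in $B$. Now apply Theorem 5.1(c). □

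## 6. Nondifferentiable functions and separable families

The obstruction in Section 5 involves a whole annulus. We now show that it cannot be seen locally, and that it is absent for two classes of families. No differentiability is assumed.

**6.1 DEFINITION.** A function $f$ is *locally semiconvex* if near each point $f+C|x|^2$ is convex for some $C$. Its ordinary subdifferential is denoted by $\partial f$. We say that $f$ satisfies the *subgradient inequality in $S$* if it is locally semiconvex and, for every $x\in S$ and $p\in\partial f(x)$, some member of $\mathscr F$ with gradient $p$ at $x$ supports $f$ at $x$ in $S$.

Every $C^1$ $\mathscr F$-convex function has this property, since its supports locally have bounded second derivatives.

**6.2 LEMMA.** *Let $f$ satisfy the subgradient inequality in $S$, and let $U\Subset S$. Then $f$ is the uniform limit in $U$ of smooth compatible functions $g_k$, with elements in one compact set and defects at most $\eta_k$, where $0<\eta_k\to0$.*

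PROOF. Choose $U\Subset V\Subset V_1\Subset S$. The triples $(x,f(x),p)$ with $x\in\overline{V_1}$ and $p\in\partial f(x)$ form a compact set $K$ of elements, and $\Delta\ge0$ on $K\times K$. For $z\in V$ consider the Moreau envelope
$$f^s(z)=\min_{x\in\overline{V_1}}\Bigl\{f(x)+\frac{|z-x|^2}{2s}\Bigr\}.$$
Since $f$ is Lipschitz on $\overline{V_1}$, every minimizer is within $Cs$ of $z$, and $f^s\to f$ uniformly. By semiconvexity, for small $s$ the minimizer $x=x(z)$ is unique, $f^s$ is $C^1$, and
$$p:=f^s_z(z)=\frac{z-x}{s}\in\partial f(x).$$

Moreover $|x-x'|\le2|z-z'|$ for $x'=x(z')$ and small $s$. If $|z-z'|$ is less than a suitable fixed number, this follows from $\langle p-p',x-x'\rangle\ge-C|x-x'|^2$. Otherwise it follows from $|x-z|,|x'-z'|\le Cs$.

Now $e_{f^s}(z)=\Psi_s(x,f(x),p)$. By (3.5), $f^s$ has defect at most $Cs$ in $V$. Its gradient is Lipschitz, so we may apply Lemma 3.3 with $\delta=\delta(s)$ sufficiently small. Letting $s\to0$ completes the proof. □

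**6.3 THEOREM.** *Let $\mathscr F$ be admissible.*

(a) *A function which is smoothable in $U$ satisfies the subgradient inequality in $U$.*

(b) *A function which satisfies the subgradient inequality in $S$ is smoothable in some ball about each point of $S$.*

(c) *Such a function is smoothable in every $U\Subset S$ in each of the following cases:*

(i) *$X$ and $Y$ are products of open intervals, and $F=\sum_iF^i(y_i,x_i)-t$;*

(ii) *$X=Y=R^n$ and $F=-\gamma(x-y)-t$, where $\gamma_{xx}$ is everywhere positive definite.*

PROOF. (a) This is essentially the argument of Loeper (2009). Let $g_k\to f$ be as in Definition 2.3. Then $(g_k)_{xx}\ge F_{xx}(e_{g_k})\ge-CI$, so $f$ is locally semiconvex.

Let $p\in\partial f(x)$. For large $C'$, the function $f(z)-\langle p,z\rangle+C'|z-x|^2$ has a strict minimum at $x$ on a small closed ball. Replacing $f$ by $g_k$, we obtain minimizers $x_k\to x$ with $(g_k)_x(x_k)\to p$. The elements $e_{g_k}(x_k)$ lie in a compact set, so they converge to an element with primal coordinates $(x,f(x),p)$. Its member of $\mathscr F$ supports $f$ in $U$.

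(b) Take $g_k$ from Lemma 6.2, and let $w$ be smooth on $R^n$. For small $\epsilon>0$ the function $g_k+\epsilon w$ is compatible, with elements in a fixed compact set. With $h=x'-x$, (3.2) and (3.4) give, uniformly in $k$,
$$\Delta_{g_k+\epsilon w}(x,x')=\Delta_{g_k}(x,x')+\epsilon\Lambda+O(\epsilon^2|h|^2),$$
where
$$\Lambda=w(x')-w(x)-\langle w_x(x),h\rangle-R_u\,w(x)-\langle R_p,w_x(x)\rangle .$$
The derivatives of $R$ are taken in primal coordinates, at $(e_{g_k}(x);h)$. It suffices to find $w$ with
$$\Lambda\ge c|h|^2,\tag{6.1}$$
for then $g_k+\sqrt{\eta_k}\,w$ is strongly $\mathscr F$-convex for large $k$.

On a ball of radius $r$ about a point $a\in U$, take $w=|x-a|^2$. By (3.4), $\Lambda\ge(1-Cr)|h|^2$, which gives (6.1) for small $r$.

(c)(i) Put $q_i=F^i_{y_i}(y_i,\cdot)$. By (R2), $q_i'\ne0$. In primal coordinates $y_i$ is determined by $p_i=F^i_{x_i}(y_i,x_i)$, so
$$R_u=0,\qquad R_{p_i}=\frac{q_i(x_i')-q_i(x_i)}{q_i'(x_i)}-h_i .$$
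For $w=\sum_ie^{\lambda x_i}$ we get
$$\Lambda=\sum_i\Bigl[e^{\lambda x_i'}-e^{\lambda x_i}-\frac{\lambda e^{\lambda x_i}}{q_i'(x_i)}\bigl(q_i(x_i')-q_i(x_i)\bigr)\Bigr].$$
The $i$th term is the first order Taylor remainder of $e^{\lambda x_i}$ as a function of $q_i$. The second derivative of that function is
$$\frac{\lambda e^{\lambda x_i}}{(q_i')^2}\Bigl(\lambda-\frac{q_i''}{q_i'}\Bigr).$$
The variables $x_i,y_i$ range over fixed compact intervals. So for large $\lambda$ this derivative is bounded below by a positive constant. Also $|q_i(x_i')-q_i(x_i)|\ge c|h_i|$. Hence (6.1) holds throughout $U$.

(ii) Here $p=-\gamma_x(x-y)$ determines $z=x-y$, and
$$R=R(p;h)=-\gamma(z+h)+\gamma(z)+\langle\gamma_x(z),h\rangle .$$
Apply Lemma 6.2 in a neighborhood of $\overline U$. For $\lambda<1$ near $1$, put $\tilde g(x)=g_k(\lambda x)/\lambda$. Write $p=(g_k)_x(\lambda x)$ and $G(r)=-R(p;rh)$. By (3.2),
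$$\Delta_{\tilde g}(x,x')=\lambda^{-1}\Delta_{g_k}(\lambda x,\lambda x')+G(1)-\lambda^{-1}G(\lambda).$$
We have $G(0)=G'(0)=0$ and $G''\ge2c|h|^2$ on $[0,1]$, so $(G(r)/r)'\ge c|h|^2$. Hence
$$\Delta_{\tilde g}(x,x')\ge\bigl(c(1-\lambda)-\eta_k\bigr)|h|^2 ,$$
and we take $\lambda=1-\sqrt{\eta_k}$. □

**6.4 EXAMPLE.** The subgradient inequality is a real restriction for the families in Theorem 6.3(c). Let $n=2$ and $\gamma(z)=\cosh z_1+\frac12z_2^2$, which falls under both (i) and (ii). Then
$$F_{xx}=-\operatorname{diag}\Bigl(\sqrt{1+p_1^2},\ 1\Bigr).$$
Following Loeper's construction, let $f$ be the maximum of the two members which vanish at $0$ with gradients $\pm(1,-1)$. Then $f$ is $\mathscr F$-convex, $0\in\partial f(0)$, and
$$f(r,r)=-\tfrac12(1+\sqrt2)r^2+O(r^3).$$
The member which vanishes at $0$ with gradient $0$ equals $-r^2+O(r^3)$ on the same line, so it does not support $f$. Hence $f$ is not smoothable in any neighborhood of $0$.

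**6.5 NOTES.** By Theorem 6.3(b), the function of Theorem 5.1 is smoothable near each of its points, although it is not smoothable in $B$. By Lemma 6.2 it is also a limit of smooth functions whose defects tend to zero. So the factor $M$ cannot be omitted from (4.1).

All the approximations above are on relatively compact subsets of $S$. For an arbitrary admissible family we do not have a criterion that decides which functions violating (4.7) are smoothable in all such subsets.
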